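# Mixed-Integer Random Convex Programs with Integer Recourse: The Sample Size under Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study scenario programs with $n$ continuous and $d$ integer variables in a compact convex region. Each of $N$ independent scenarios chooses the best of $R$ discrete recourse actions, and each action has its own convex constraints and convex cost. If the scenario costs have equal weights and $n+d\ge2$, no sample size controls the violation probability of the solution uniformly over such programs. We prove that a guarantee holds when the weights are drawn independently and uniformly from $[1-\eta,1+\eta]$, and we determine its order. For $n+d\ge2$, $R\ge2$, $0<\eta\le1/3$, $\epsilon\le1/40$ and $\beta<1/2$, the worst-case number of scenarios needed for violation probability at most $\epsilon$ with confidence $1-\beta$ is, up to absolute constant factors,

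$$\frac1\epsilon\Big[(d+1)(n+d)\ln\frac{R}{\eta\epsilon}+\ln\frac1\beta\Big].$$

For $R=1$, the first logarithm becomes $\ln(1/\eta)$. The bounds involve neither the range of the $d$ integer variables nor any Lipschitz constant or moment. The upper bounds need no random weights when the scenarios enter only through the constraints.

## I. INTRODUCTION

A decision computed from finitely many sampled scenarios may be infeasible for a scenario that was not sampled. For convex programs with $n$ continuous variables and a fixed cost, the theory of *random convex programs* controls this risk [1], [2], [3]. Whatever the distribution, a sample size of order $(n+\ln(1/\beta))/\epsilon$ makes the violation probability at most $\epsilon$ with confidence $1-\beta$. Calafiore, Lyons and Fagiano [4] carried the theory over to programs with $d$ additional integer variables, with $n$ replaced by the Helly number $(n+1)2^d$; see also [5]. They suggested that integrality may make protection against uncertainty harder, and left open whether another method gives better bounds. A union bound over the integer assignments [6], [7] avoids the factor $2^d$, but grows with the range of the variables.

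In applications such as unit commitment and facility location, two further features appear. Some discrete decisions are taken *after* the scenario is revealed, so that the feasible set of a scenario is a union of convex sets. Moreover, the cost is an average over the *same* scenarios that define the constraints. Either feature defeats the count of support constraints used in [4], because every scenario may then influence the solution.

Chen and Luedtke [8] point out the second obstacle. They obtain feasibility bounds for finite decision sets, and for two-stage linear programs in terms of the size of the second stage. Liu [9] assumes a chain structure on the feasible sets, or regularity conditions under which the constants depend on the problem. Lam and Li [10] use the Vapnik–Chervonenkis dimension, which they estimate for linear recourse constraints, including mixed-integer ones. For general convex constraints, that dimension is infinite already in the plane.

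In this paper, we treat general convex data with integer variables in both stages. We multiply the scenario costs by independent weights that are uniform on $[1-\eta,1+\eta]$. Write

$$D:=(d+1)(n+d),$$

and let $R$ be the number of discrete recourse actions. For $n+d\ge2$, $0<\eta\le1/3$, $0<\epsilon\le1/40$ and $0<\beta<1/2$, we prove that the worst-case sample size satisfies

$$N^*\asymp\begin{cases}\epsilon^{-1}\big[D\ln(1/\eta)+\ln(1/\beta)\big],&R=1,\\[2pt] \epsilon^{-1}\big[D\ln\big(R/(\eta\epsilon)\big)+\ln(1/\beta)\big],&R\ge2,\end{cases}\qquad(1)$$

where $\asymp$ hides only absolute constants. For $\eta=0$ we have $N^*=\infty$. Thus the weights cannot be left equal, but the perturbation can be very small at a logarithmic price. We also show that any prescribed bounded statistic of the solution can be estimated on the scenarios used to compute it. The upper bounds cover all fixed points of alternating optimization between the two stages, in addition to the global optimum.

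In place of support constraints, we use a comparison of distributions. Up to a controlled factor, the law of the solution is dominated by that of a short list of points computed after scenarios have been deleted at random. The deleted scenarios then serve as a validation sample.

Several ingredients come from elsewhere. Random weights appear in the weighted bootstrap [11], and our use of a small perturbation follows smoothed analysis [12]. Passing from domination to generalization is in the spirit of sample compression [13] and max-information [14]. The proof uses Beck's pigeonhole argument for partial colorings [15], subset selection by volume [16], and the change of variables known from objective perturbation [17]. For the integer variables we use Lenstra's recursion on flat directions [18], together with the idea of fixing the residues of the solution, as in Dadush, Eisenbrand and Rothvoss [19]. Our first lower bound is related to Feldman's planar example of overfitting in convex learning [20].

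Section II proves the comparison for fixed convex functions. Section III defines the random programs and derives the upper bounds. Section IV constructs matching examples, and Section V concludes.

## II. MIXED-INTEGER CONVEX PROGRAMS WITH RANDOM WEIGHTS

Let $n+d\ge1$ and $M:=\mathbb R^n\times\mathbb Z^d$, and write $x=(y,z)$ accordingly. Fix a compact convex set $X\subset\mathbb R^{n+d}$ and put $\Omega:=X\cap M$. In this section, $f_0,\dots,f_N:\mathbb R^{n+d}\to\mathbb R\cup\{+\infty\}$ are fixed convex lower-semicontinuous functions, with $f_0=+\infty$ outside $X$. For $w\in[0,\infty)^N$, consider

$$\min_{x\in M}\ F_w(x):=f_0(x)+\sum_{j=1}^Nw_jf_j(x).\qquad(2)$$

The value $+\infty$ encodes constraints. We set $0\cdot\infty=0$, so a zero weight deletes both the cost and the constraints of its term.

A program is *feasible* if its optimal value is finite. Throughout the paper, ties are broken by the lexicographic order of $z$, then by the Euclidean norm $|y|$, and then by the lexicographic order of $y$. The last criterion is never needed in (2). We denote by $x_H(w)$ and $J_H(w)$ the solution and the optimal value when $F_w$ is minimized over a set $H$. Any event that refers to a solution includes the requirement that the program be feasible.

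*Fact 1 (Flatness theorem [21]):* There is an absolute constant $c_0$ with the following property. For every bounded open convex set $A\subset\mathbb R^i$ without integer points, there is a primitive $u\in\mathbb Z^i$ such that $|u^\top(z-z')|\le c_0i^2$ for all $z,z'\in A$.

*Definition 1 (Classes):* Let $\kappa:=c_0d^2$ and $q:=\lfloor4\kappa\rfloor+1$. The *classes* of $M$ are the $q^d$ sets $\Lambda=\mathbb R^n\times(z+q\mathbb Z^d)$, $z\in\{0,\dots,q-1\}^d$.

Note that $\ln q^d=O(D)$.

*Definition 2 (Thinned Weights):* Let $U_\eta$ be the uniform distribution on $[1-\eta,1+\eta]^N$. A *thinning step* multiplies the weights $w_j$ by independent factors $\chi_j$, drawn independently of $w$ as follows.

- With probability $1/2$, the index $j$ is *wide*. Then $\chi_j$ equals $3/5$ or $6/5$, with probabilities $1/3$ and $2/3$.
- Otherwise $\chi_j=1+(s_j-s_j')/2$, where $s_j,s_j'$ are independent uniform signs.

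Let $Q_0:=U_{1/3}$, and let $Q_m$ be the law obtained from $Q_0$ by $m$ independent thinning steps.

Under $Q_m$ the weights are independent, and each is nonzero with probability $(7/8)^m$. In the first step, the weight of a wide index changes from uniform on $[2/3,4/3]$ to uniform on $[2/5,8/5]$.

*Theorem 1:* Let $0<\eta\le1/3$, $m\ge0$ and $K_m:=(e^{14m}/\eta)^{3D}$. For every Borel set $E\subset\mathbb R^{n+d}$,

$$U_\eta\{w:x_M(w)\in E\}\le K_m\sum_\Lambda Q_m\{w:x_\Lambda(w)\in E\}.\qquad(3)$$

The factor $K_m$ depends neither on $N$ nor on the functions. We prove the comparison first for linear images of the weights, then for continuous programs, and finally for (2).

### A. Linear Images of the Weights

*Fact 2 (Ball [22]):* If a matrix has $p$ orthonormal rows, the image under it of the uniform distribution on a centered unit cube has a density bounded by $2^{p/2}$.

This density measures parallel sections of the cube. It is therefore even and log-concave, by the Brunn–Minkowski inequality.

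*Lemma 1:* Let $k\ge1$ and $G\in\mathbb R^{k\times N}$. Let $\psi\ge0$ be a Borel function, and let $\pi$ be a polynomial of degree at most $k$ with nonnegative coefficients. For $0<\eta\le1/3$ and $m\ge0$,

$$\int\pi(w)\psi(Gw)\,dU_\eta\le(e^{14m}/\eta)^k\int\pi(w)\psi(Gw)\,dQ_m.\qquad(4)$$

*Proof:* By linearity, let $\pi$ be a monomial with coefficient one. We may replace $G$ by a matrix whose row space contains that of $G$. Hence we assume that $G$ has $p$ linearly independent rows, $1\le p\le k$, and denote its columns by $g_j$.

Under $Q_0$, the vector $G(w-\mathbf 1)$ has an even log-concave density $\varphi_0$, which is nonincreasing along rays from the origin. Under $U_\eta$, its density is

$$(3\eta)^{-p}\varphi_0\big(v/(3\eta)\big)\le(3\eta)^{-k}\varphi_0(v).$$

Since $(2/3)^k\le\pi\le(4/3)^k$ on both cubes, (4) holds for $m=0$.

Now let $w\sim Q_0$, and let $w'$ result from one thinning step. It suffices to prove, for every $G$, that

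$$\mathbb E\,\pi(w)\psi(Gw)\le e^{14k}\,\mathbb E\,\pi(w')\psi(Gw').\qquad(5)$$

Indeed, (5) can be iterated: condition on the vector $\chi$ of products of the earlier factors, and replace $G$ by $G\operatorname{diag}(\chi)$.

*Step 1: the wide columns control the others.* For an index set $A$, put $\Sigma_A:=\sum_{j\in A}g_jg_j^\top$. If $N\le2p$, let $B_0$ contain all indices. Otherwise, let $B_0$ maximize $\det\Sigma_A$ over $|A|=2p$. In both cases $\Sigma_{B_0}$ is invertible. For $j\notin B_0$ and $A=B_0\cup\{j\}$, the Cauchy–Binet formula gives

$$(p+1)\det\Sigma_A=\sum_{i\in A}\det\Sigma_{A\setminus i}\le(2p+1)\det\Sigma_{B_0}.$$

Hence $g_j^\top\Sigma_{B_0}^{-1}g_j\le1$. Let $B$ consist of $B_0$ and the indices occurring in $\pi$, so that $|B|\le3k$.

Let $W$ be the set of wide indices, and condition on $W\supset B$. For $j\notin B$, the number $a_j:=g_j^\top\Sigma_{W\setminus j}^{-1}g_j$ is at most one and is independent of whether $j\in W$. If $j\in W\setminus B$, then $g_j^\top\Sigma_W^{-1}g_j=a_j/(1+a_j)\ge a_j/2$. Consequently,

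$$\mathbb E\sum_{j\notin W}a_j=\mathbb E\sum_{j\in W\setminus B}a_j\le2\,\mathbb E\sum_{j\in W}g_j^\top\Sigma_W^{-1}g_j=2p.$$

By Markov's inequality, the event

$$W\supset B,\qquad\sum_{j\notin W}g_j^\top\Sigma_W^{-1}g_j\le4k\qquad(6)$$

has unconditional probability at least $\frac128^{-k}$.

*Step 2: the other columns may nearly cancel.* Fix $W$ satisfying (6), and choose coordinates in $\mathbb R^p$ in which $\Sigma_W=I$. Let $\varphi$ be the density of $\xi:=\sum_{j\in W}t_jg_j$, where the $t_j$ are independent and uniform on $[-1/2,1/2]$. Define the symmetric convex set

$$\mathcal C:=\{v:|v|\le\sqrt k,\ \varphi(v)\ge20^{-k}\}.$$

The ball of radius $\sqrt k$ has volume at most $5^k$, because the standard Gaussian density is at least $(2\pi e)^{-k/2}\ge5^{-k}$ on it. As $\mathbb E|\xi|^2=p/12$, we get $\Pr\{\xi\in\mathcal C\}\ge1-\frac1{12}-\frac14=\frac23$. Fact 2 then gives $\operatorname{vol}\mathcal C\ge\frac232^{-k/2}\ge3^{-k}$.

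Take a maximal family of disjoint translates of $\mathcal C/4$ with centers in the ball of radius $4\sqrt k$. They lie in the ball of radius $5\sqrt k$, so there are at most $25^k12^k=300^k$ of them. By maximality, the translates of $\mathcal C/2$ with the same centers cover the ball of radius $4\sqrt k$. We can thus partition this ball into at most $300^k$ cells, in each of which all differences belong to $\mathcal C$.

Fix $w$, and consider the independent, identically distributed vectors

$$Y:=\sum_{j\notin W}s_jw_jg_j,\qquad Y':=\sum_{j\notin W}s_j'w_jg_j.$$

By (6), $\mathbb E|Y|^2\le64k/9$, so $\Pr\{|Y|\le4\sqrt k\}\ge1/2$. By the Cauchy–Schwarz inequality, $Y$ and $Y'$ fall in the same cell with probability at least $\frac14300^{-k}$.

Let $\mathcal G$ be the event that (6) holds and $Y-Y'\in\mathcal C$. We have shown that

$$\Pr\{\mathcal G\mid w\}\ge19200^{-k}\quad\text{for every }w\in[2/3,4/3]^N.\qquad(7)$$

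*Step 3: the wide weights absorb the change.* Condition on $W$, the signs, and $(w_j)_{j\notin W}$. These determine whether $\mathcal G$ occurs; suppose that it does. Put $v_0:=\sum_{j\in W}g_j+\sum_{j\notin W}w_jg_j$ and $Z:=Y-Y'$. The conditional densities of $Gw$ and $Gw'$ at $v_0+v$ are

$$(\tfrac32)^p\varphi(\tfrac32v)\qquad\text{and}\qquad(\tfrac56)^p\varphi\big(\tfrac56(v-\tfrac12Z)\big).$$

We have $\frac56(v-\frac12Z)=\frac59\cdot\frac32v+\frac49\cdot(-\frac{15}{16}Z)$ and $-\frac{15}{16}Z\in\mathcal C$. Log-concavity and Fact 2 give

$$\varphi\big(\tfrac56(v-\tfrac12Z)\big)\ge\varphi(\tfrac32v)^{5/9}\,20^{-4k/9}\ge(20\sqrt2)^{-4k/9}\varphi(\tfrac32v).$$

Since $\frac95(20\sqrt2)^{4/9}<8$, the first density is at most $8^k$ times the second. On $\mathcal G$ all variables of $\pi$ are wide, so $\pi(w')\ge(2/5)^k$, while $\pi(w)\le(4/3)^k$. Therefore

$$\mathbb E\,\mathbf 1_{\mathcal G}\,\pi(w)\psi(Gw)\le27^k\,\mathbb E\,\pi(w')\psi(Gw').$$

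Together with (7) and $27\cdot19200<e^{14}$, this proves (5). ∎

### B. Several Continuous Programs with the Same Weights

We call the data *smooth* if all $f_j$ are finite, convex and infinitely differentiable, and $f_0$ is strongly convex. Strong convexity here replaces the compact domain.

*Lemma 2:* Let the data be smooth, and let $H_1,\dots,H_l$ be affine subspaces, not all of them points, with $\sum_i(\dim H_i+1)\le3D$. Put $\Phi(w):=(x_{H_i}(w),J_{H_i}(w))_{i\le l}$. Then, for every Borel set $E$,

$$U_\eta\{\Phi\in E\}\le K_m\,Q_m\{\Phi\in E\}.$$

*Proof:* Identify $H_1\times\dots\times H_l$ with $\mathbb R^p$. For $\mathbf x=(x_1,\dots,x_l)$, put $\Psi_w(\mathbf x):=\sum_iF_w(x_i)$. Let $\gamma_\tau$ be the centered Gaussian density with covariance $\tau I$. For bounded continuous $\psi\ge0$, define

$$I_\tau(w):=\int\psi\big((x_i,F_w(x_i))_{i\le l}\big)\,\gamma_\tau(\nabla\Psi_w(\mathbf x))\det\nabla^2\Psi_w(\mathbf x)\,d\mathbf x.$$

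By strong convexity, $\nabla\Psi_w$ is a diffeomorphism of $\mathbb R^p$. Changing variables by this map shows that $I_\tau(w)\le\sup\psi$, and that $I_\tau(w)\to\psi(\Phi(w))$ as $\tau\to0$.

For fixed $\mathbf x$, the first two factors of the integrand depend on $w$ through $p+l\le3D$ linear forms. The determinant is a polynomial in $w$ of degree at most $p$. Its coefficients are nonnegative, as one sees by writing each Hessian as a sum of positive semidefinite matrices of rank one and applying the Cauchy–Binet formula.

Lemma 1 with $k=3D$, integrated over $\mathbf x$, now gives $\int I_\tau\,dU_\eta\le K_m\int I_\tau\,dQ_m$. Let $\tau\to0$. An inequality between finite Borel measures that holds for all such $\psi$ holds for all Borel sets. ∎

### C. Integer Variables

We next certify a mixed-integer solution by $3d+1$ continuous programs. The certificate must remain valid after the weights are thinned. Its branching directions must also depend on the weights only through the solutions of these programs.

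A *flat of rank* $i$ is a set $H=\mathbb R^n\times A$, where $A$ is an $i$-dimensional affine hull of points of $\mathbb Z^d$. For $i\ge1$, an *integer coordinate* on $H$ is an affine function $u:H\to\mathbb R$ with $u(H\cap M)=\mathbb Z$. There are countably many of these, and we fix an enumeration for each $H$. The integer level sets of $u$ are flats of rank $i-1$. If a class $\Lambda$ contains a point $x\in H$, then $H\cap\Lambda=x+q((H\cap M)-x)$. Hence $u(H\cap\Lambda)$ is a residue class modulo $q$.

*Lemma 3:* Let the data be smooth and let $H$ be a flat of positive rank. There is a Borel map $a\mapsto u_{H,a}$ from $H$ to its integer coordinates with the following property. If $w\in[2/3,4/3]^N$ and $a=x_H(w)$, then

$$|u_{H,a}(x)-u_{H,a}(a)|\le2\kappa\quad\text{for all }x\in H\text{ with }F_w(x)\le J_{H\cap M}(w).\qquad(8)$$

*Proof:* For $a\in H$, consider the Bregman divergence

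$$b_w(x):=F_w(x)-F_w(a)-\nabla F_w(a)^\top(x-a).$$

Each $f_j$ contributes a nonnegative term to it. Thus $\frac23b_{\mathbf 1}\le b_w\le\frac43b_{\mathbf 1}$ for $w\in[2/3,4/3]^N$.

Let $s:=\min_{H\cap M}b_{\mathbf 1}$. Choose $u_{H,a}$ to be the first integer coordinate $u$ such that $|u(x)-u(a)|\le\kappa$ on $\{x\in H:b_{\mathbf 1}(x)<s\}$. If $s=0$, this condition is void. If $s>0$, the set is bounded, convex and open in $H$, contains $a$, and misses $M$. Fact 1, applied to its projection on the integer variables in a lattice basis, shows that $u$ exists.

The choice is Borel, since $s$ is upper-semicontinuous in $a$ and the condition can be tested on a countable dense set. The bound extends to $\{x\in H:b_{\mathbf 1}(x)\le s\}$, by taking the closure if $s>0$, and because this set is $\{a\}$ if $s=0$.

Now suppose that $a=x_H(w)$. Then $b_w=F_w-F_w(a)$ on $H$. Any $x$ as in (8) satisfies $b_w(x)\le\min_{H\cap M}b_w\le\frac43s$, and so $b_{\mathbf 1}(x)\le2s$. By convexity, $b_{\mathbf 1}((x+a)/2)\le s$, which gives (8). ∎

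*Proof of Theorem 1:* Assume first that the data are smooth. Given a class $\Lambda$ and any $w\ge0$, start from $H_d:=\mathbb R^{n+d}$ and perform the following steps for $i=d,\dots,1$.

1) Put $a_i:=x_{H_i}(w)$ and $u_i:=u_{H_i,a_i}$.
2) Let $\lambda_i$ be the element of $u_i(H_i\cap\Lambda)$ nearest to $u_i(a_i)$, taking the smaller one in a tie.
3) Put $H_{i-1}:=\{x\in H_i:u_i(x)=\lambda_i\}$ and $H_{i-1}^\pm:=\{x\in H_i:u_i(x)=\lambda_i\pm q\}$.

Each $H_i$ meets $\Lambda$, so $H_0\subset\Lambda$. The procedure outputs $(x_{H_0}(w),J_{H_0}(w))$. It *accepts* if $J_{H_i^\pm}(w)>J_{H_0}(w)$ for both signs and all $0\le i<d$.

*(a) If the procedure accepts, its output is $(x_\Lambda(w),J_\Lambda(w))$.* Suppose that some $x'\in\Lambda\setminus H_0$ has $F_w(x')\le J_{H_0}(w)$. Choose $i$ with $x'\in H_i\setminus H_{i-1}$. Then $|u_i(x')-\lambda_i|\ge q$, so the segment from $x_{H_0}(w)$ to $x'$ meets $H_{i-1}^+$ or $H_{i-1}^-$. On this segment $F_w\le J_{H_0}(w)$, which contradicts acceptance.

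*(b) If $w\in[2/3,4/3]^N$ and $x_M(w)\in\Lambda$, the procedure accepts and outputs $(x_M(w),J_M(w))$.* Suppose inductively that $x_M(w)\in H_i$. By (8) and $2\kappa<q/2$, we have $\lambda_i=u_i(x_M(w))$, so $x_M(w)\in H_{i-1}$. Moreover, $|\lambda_i\pm q-u_i(a_i)|>2\kappa$. By (8) again, $J_{H_{i-1}^\pm}(w)>J_M(w)$.

For each $\Lambda$, there are countably many possible *paths* $(u_d,\lambda_d,\dots,u_1,\lambda_1)$. A path determines $3d+1$ flats, for which

$$\sum(\dim H+1)\le n+d+1+3d(n+d)\le3D.$$

Fix a Borel set $E'\subset\mathbb R^{n+d+1}$. The event that the procedure follows a given path, accepts, and has its output in $E'$ is a Borel condition on the solutions and values over these flats. Lemma 2 therefore applies to it. For fixed $\Lambda$, different paths give disjoint events. We sum over paths and classes, using (b) on the left and (a) on the right, and obtain

$$U_\eta\{(x_M,J_M)\in E'\}\le K_m\sum_\Lambda Q_m\{(x_\Lambda,J_\Lambda)\in E'\}.\qquad(9)$$

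It remains to remove smoothness. Since $\Omega$ is bounded, there is a vector $v$ for which $\theta(x):=|x|^2+v^\top z$ has the following property: $\theta(x)<\theta(x')$ whenever $x,x'\in\Omega$ and $z$ precedes $z'$ lexicographically. Our tie-breaking rule selects the unique minimizer of $\theta$ among the optimal solutions.

Write $f_j=\sup_{i\ge1}a_{ji}$ with affine functions $a_{ji}$. Replace $f_j$ by $t^{-1}\ln\sum_{i\le t}e^{ta_{ji}}$, and add $\tau\theta$ to the zeroth function, where $\tau>0$. These data are smooth, so (9) holds for them.

Fix $w\ge0$, and let $H$ be $M$ or a class. Up to an error $O(t^{-1}\ln t)$ that is uniform in $x$, the approximate objectives are continuous coercive functions increasing to $F_w+\tau\theta$. As $t\to\infty$, their optimal values over $H$ therefore converge to that of $F_w+\tau\theta$, which may be $+\infty$. If it is finite, their minimizers are bounded and every cluster point minimizes $F_w+\tau\theta$. As $\tau\to0$, those minimizers and values converge to $x_H(w)$ and $J_H(w)$, by compactness of $\Omega$ and lower semicontinuity.

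Let $\psi\ge0$ be continuous with compact support, and evaluate it at the approximate solution and value. The lower and upper limits in $t$ both tend, as $\tau\to0$, to $\psi(x_H(w),J_H(w))$ in the feasible case and to zero otherwise. Fatou's lemma, its reverse form and bounded convergence carry (9), integrated against $\psi$, over to the original data. Hence (9) holds for these data, and $E'=E\times\mathbb R$ gives (3). ∎

## III. MIXED-INTEGER RANDOM CONVEX PROGRAMS WITH RECOURSE

Let $\delta\in\Delta$ be a random scenario with law $\mathbb P$. For $r=1,\dots,R$, let $\ell_r(x,\delta)\in\mathbb R\cup\{+\infty\}$ be the cost of answering $\delta$ with the discrete action $r$. The value $+\infty$ means that the action is infeasible. Continuous recourse variables, in any number, are already minimized out in $\ell_r$. Put

$$\ell(x,\delta):=\min_{r\le R}\ell_r(x,\delta).$$

For example, $s$ binary recourse variables give $R=2^s$.

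*Definition 3 (Program with Recourse):* For $\omega=(\delta^{(1)},\dots,\delta^{(N)})$ and weights $w$, let $x^*$ be the solution of

$$P[\omega,w]:\quad\min_{x\in\Omega}\ c(x)+\frac1N\sum_{j=1}^Nw_j\,\ell(x,\delta^{(j)}).\qquad(10)$$

The model of [4] is the case in which $R=1$, $c$ is linear, and $\ell$ takes only the values $0$ and $+\infty$.

*Definition 4 (Violation Probability):* For $x\in\Omega$, let $V(x):=\mathbb P\{\delta:\ell(x,\delta)=+\infty\}$.

*Definition 5 (Partial Optima):* Let $\sigma(x,\delta)$ be the smallest $r$ that attains $\ell(x,\delta)$. For $\mathbf r\in\{1,\dots,R\}^N$, the *frozen program* $P^{\mathbf r}$ is (10) with $\ell(\cdot,\delta^{(j)})$ replaced by $\ell_{r_j}(\cdot,\delta^{(j)})$. A point $x$ is a *partial optimum* if it is the solution of the frozen program with $r_j=\sigma(x,\delta^{(j)})$ for all $j$. We denote the set of partial optima by $\mathcal S$.

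If (10) is feasible, then $x^*\in\mathcal S$. Indeed, the objective frozen at $x^*$ is at least that of (10), with equality at $x^*$. Its minimizers thus include $x^*$, and all of them are optimal for (10).

*Assumption 1:*

1) $\Omega=X\cap M$, with $X$ compact and convex. The functions $c:X\to\mathbb R$ and $\ell_r(\cdot,\delta)$ are convex and lower-semicontinuous.
2) The scenarios are independent with law $\mathbb P$, and $w\sim U_\eta$ is independent of them.
3) The functions and solution maps that occur are jointly measurable.

We do not assume feasibility, uniqueness or nondegeneracy. The symbol $\Pr$ refers to the joint law of $(\omega,w)$.

### A. Main Result

For a measurable function $h:\Omega\times\Delta\to[0,1]$, fixed before sampling, write

$$\mu(x):=\mathbb E_\delta\,h(x,\delta),\qquad\hat\mu(x):=\frac1N\sum_{j=1}^Nh(x,\delta^{(j)}).$$

No convexity or continuity is required of $h$.

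*Theorem 2:* Let Assumption 1 hold, with $0<\eta\le1/3$ and $N\ge D$. There is an absolute constant $C\ge1$ such that, with $\Gamma:=\big(RN/(\eta D)\big)^{CD}$, for every such $h$ and all $\gamma>0$ and $\epsilon\in(0,1)$,

$$\Pr\big\{\exists x\in\mathcal S:\ |\sqrt{\hat\mu(x)}-\sqrt{\mu(x)}|\ge\gamma\big\}\le\Gamma e^{-N\gamma^2/2},\qquad(11)$$

$$\Pr\{\exists x\in\mathcal S:\ V(x)>\epsilon\}\le\Gamma e^{-N\epsilon/2}.\qquad(12)$$

If $R=1$, then also

$$\Pr\{V(x^*)>\epsilon\}\le\eta^{-CD}e^{-N\epsilon/8}.\qquad(13)$$

*Proof:* Fix $\omega$. Each frozen program has the form (2). Denote its solution over $H$ by $x_H^{\mathbf r}(w)$. For $w\ge0$ with support $T$, let $\mathcal L(w)$ be the set of all points $x_\Lambda^{\mathbf r}(w)$, as $\Lambda$ and $\mathbf r$ vary. Terms with weight zero are absent from the objective. Hence $\mathcal L(w)$ depends only on $w$ and the scenarios indexed by $T$, and

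$$|\mathcal L(w)|\le q^dR^{|T|}.\qquad(14)$$

The sets $X_{\mathbf r}:=\{x\in\Omega:\sigma(x,\delta^{(j)})=r_j\text{ for all }j\}$ partition $\Omega$ and do not depend on $w$. For a Borel set $E\subset\Omega$, Theorem 1 gives

$$\begin{aligned}\int|\mathcal S\cap E|\,dU_\eta&=\sum_{\mathbf r}U_\eta\{x_M^{\mathbf r}\in E\cap X_{\mathbf r}\}\\&\le K_m\sum_{\mathbf r,\Lambda}Q_m\{x_\Lambda^{\mathbf r}\in E\cap X_{\mathbf r}\}\le K_m\int|\mathcal L(w)\cap E|\,dQ_m.\end{aligned}\qquad(15)$$

For the last step, note that the points counted for a given $w$ belong to $\mathcal L(w)$. They are distinct, since they lie in the disjoint sets $X_{\mathbf r}\cap\Lambda$. This is why the $R^N$ frozen programs do not produce a factor $R^N$.

The set $E$ in (15) may depend on $\omega$. To prove (11), take $E:=\{x:|\sqrt{\hat\mu(x)}-\sqrt{\mu(x)}|\ge\gamma\}$ and integrate over $\omega$. On the right, condition on $w$ and on the scenarios in $T$. The list is then fixed, while the other scenarios remain independent with law $\mathbb P$.

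Fix $x$ in the list. Replace the terms of $N\hat\mu(x)$ indexed by $T$ with fresh independent copies. The result is a sum $Z$ of independent variables in $[0,1]$, with $\mathbb EZ=N\mu(x)$ and $|\sqrt Z-\sqrt{N\hat\mu(x)}|\le\sqrt{|T|}$. The Chernoff bounds and the inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ give

$$\Pr\{|\sqrt Z-\sqrt{\mathbb EZ}|\ge t\}\le2e^{-t^2},\qquad t\ge0.$$

The conditional probability that $x\in E$ is therefore at most

$$2\exp\big(-(\gamma\sqrt N-\sqrt{|T|})_+^2\big)\le2e^{|T|-N\gamma^2/2}.$$

Under $Q_m$, the size $|T|$ is binomial with parameters $N$ and $(7/8)^m$. By (14) and (15), the probability in (11) is at most

$$2q^dK_m\,\mathbb E(eR)^{|T|}\,e^{-N\gamma^2/2}\le2q^dK_m\exp\big(eRN(7/8)^m-N\gamma^2/2\big).$$

Choose the least $m\ge0$ with $(7/8)^m\le D/(RN)$. Then $m\le1+8\ln(RN/D)$. Since $\ln q^d=O(D)$ and $\ln(1/\eta)>1$, we have $2q^dK_me^{eD}\le\Gamma$ for a suitable absolute $C$. This proves (11).

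If $h$ is the indicator of $\ell=+\infty$, then $\mu=V$, and $\hat\mu=0$ on $\mathcal S$. Taking $\gamma=\sqrt\epsilon$ gives (12).

Finally, let $R=1$. Apply (15) with $m=1$, taking for $E$ the set of points that satisfy all $N$ scenarios and have $V(x)>\epsilon$. A point of the list belongs to $E$ with conditional probability at most $(1-\epsilon)^{N-|T|}$. Hence

$$\Pr\{V(x^*)>\epsilon\}\le q^dK_1\,\mathbb E(1-\epsilon)^{N-|T|}=q^dK_1(1-\epsilon/8)^N,$$

which implies (13). ∎

*Corollary 1:* Let Assumption 1 hold, with $0<\eta\le1/3$, and let $\epsilon,\beta\in(0,1)$. If $N$ is at least a sufficiently large absolute constant times the expression in (1), then $\Pr\{V(x^*)>\epsilon\}\le\beta$. If all $\ell_r$ take only the values $0$ and $+\infty$, the same holds for the unweighted program, with $\eta$ replaced by $1/3$ in (1).

*Proof:* For $R=1$, use (13). For $R\ge2$, use (12) and

$$CD\ln(N/D)\le\epsilon N/4+CD\ln(4C/\epsilon).$$

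In the last case of the statement, positive weights do not affect the program. ∎

The perturbed solution is also nearly optimal when the finite costs are bounded.

*Corollary 2:* In the setting of Theorem 2, let $\ell$ take values in $[0,1]\cup\{+\infty\}$, and fix $\bar x\in\Omega$ with $V(\bar x)=0$. With probability at least $1-2\Gamma e^{-N\gamma^2/2}$,

$$c(x^*)+\mathbb E_\delta\min\{\ell(x^*,\delta),1\}\le c(\bar x)+\mathbb E_\delta\,\ell(\bar x,\delta)+2\eta+3\gamma.$$

*Proof:* Take $h=\min\{\ell,1\}$. Almost surely $\bar x$ is feasible, and optimality gives $c(x^*)+\hat\mu(x^*)\le c(\bar x)+\hat\mu(\bar x)+2\eta$. Outside the event in (11), $\mu(x^*)\le\hat\mu(x^*)+2\gamma$. By Hoeffding's inequality, $\hat\mu(\bar x)\le\mu(\bar x)+\gamma$ except with probability at most $e^{-2N\gamma^2}$. ∎

*Remark 1:* The proof of (11) works for any measurable rule $\sigma(x,\delta)$ in Definition 5. This covers a weighted average of convex costs under a sampled chance constraint, in which a prescribed number of the convex constraints $f(x,\delta^{(j)})\le0$ may be violated. Let action 1 impose the constraint and action 2 waive it, at the same cost, and let $\sigma=1$ exactly when $f(x,\delta)\le0$. The optimal solution is then a partial optimum, and (11) bounds its violation probability in terms of its observed violation frequency.

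## IV. WORST-CASE EXAMPLES

*Theorem 3:* Let $n+d\ge2$ and $0<\epsilon\le1/40$. There is an absolute constant $c_1>0$ such that, in each of the following cases, some program satisfying Assumption 1 has $\Pr\{V(x^*)>\epsilon\}\ge1/2$:

1) $R=1$, $0<\eta\le1/3$ and $N\le c_1\epsilon^{-1}D\ln(1/\eta)$;
2) $R=1$, $\eta=0$ and $N$ is arbitrary;
3) $R\ge2$, $0\le\eta\le1/3$ and $N\le c_1\epsilon^{-1}D\ln(R/\epsilon)$.

The program may depend on $N$. It has polyhedral data and finitely many scenarios, and it is always feasible with a unique optimum. In case 3, the scenarios enter only through the constraints.

We first show that integer variables allow the same coordinates to be used repeatedly, so that one program simulates a number of planar programs proportional to $D$. We then supply two planar examples.

### A. Simulating Many Planar Programs

For an integer $S\ge1$, let $\Pi:=\operatorname{conv}\{(s,s^2):s=0,\dots,S\}$. We identify its vertices with the integers $s$. A *planar model* has a fixed linear cost on $\Pi$ and finitely many scenario *types*. Each type is a function that is linear on a union of at most $R$ polytopes in $\Pi$ and is $+\infty$ elsewhere.

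The model is *rigid* if the following holds for every finite list of types, with repetitions allowed. For all weights in $[1-\eta,1+\eta]$, the fixed cost plus the weighted sum of the listed types has a unique minimizer on $\Pi$, and this minimizer is a vertex that does not depend on the weights.

*Lemma 4:* Let $n+d\ge2$. There is an integer $B\ge D/24$, depending only on $n$ and $d$, with the following property. Given a rigid model and $N$, there is a polyhedral program (10) whose scenarios are a null scenario, which imposes nothing, and the pairs (block, type), with $B$ blocks. For every sample and all admissible weights, this program has a unique optimum. The optimum violates a pair exactly when the planar solution for the types drawn in that block violates that type.

*Proof:* Put $L:=\lfloor d/4\rfloor$, $\nu:=\lfloor(n+d-2L)/2\rfloor$ and $B:=(L+1)\nu$. We have $L+1\ge(d+1)/4$ and $n+d-2L\ge\max\{2,(n+d)/2\}$. Hence $\nu\ge(n+d)/6$ and $B\ge D/24$. Arrange the blocks in levels $t=0,\dots,L$, with $\nu$ blocks on each level.

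Number the vertices of $\Pi^\nu$, and give vertex number $i$ the *label* $(i,i^2)$. Let $\widehat\Pi$ be the convex hull of the pairs (vertex, label). Both the vertices and the labels are in convex position. So, for $(v,\zeta)\in\widehat\Pi$, the point $v$ equals a given vertex if and only if $\zeta$ equals its label.

A *tower* is a point $(v_0,\zeta_0,\dots,v_{L-1},\zeta_{L-1},v_L)$ of $\widehat\Pi^L\times\Pi^\nu$. For a large integer $A$, map it to

$$x=\Big(\sum_{t=0}^LA^{L-t}v_t,\ \zeta_0,\dots,\zeta_{L-1}\Big).\qquad(16)$$

Place the $\zeta_t$ in $2L$ of the integer coordinates and the sum in $2\nu$ other coordinates. Set any remaining coordinate to zero. Let $X$ be the image of the set of towers.

Lift a planar function $\lambda$ attached to block $i$ of level $t$ to

$$\widetilde\lambda(x):=A^{-t}\min\{\lambda(v_{t,i}):\text{ towers mapped to }x\},$$

where $v_{t,i}\in\Pi$ is the $i$th component of $v_t$. Lifting preserves polyhedral convexity and commutes with the minimum over $R$ alternatives. Let $c$ be the sum of the lifted fixed costs of all blocks. For the pair (block, type), let $\ell$ be $N$ times the lifted type.

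Given a sample, let $\bar v_t$ collect the planar solutions on level $t$. Let $\bar x$ be the image of the tower formed by these vertices and their labels. This point is integral and has only one tower above it. It is therefore feasible, and it violates exactly the pairs described in the statement. We claim that it is the unique optimum when $A$ is large.

Otherwise, along a sequence $A\to\infty$, there are samples, weights and points $x_A\in\Omega\setminus\{\bar x\}$ that cost no more than $\bar x$. Pass to a subsequence on which the sample is constant, the weights converge, and chosen towers above the $x_A$ converge. The components $\zeta_t$ are bounded and integral, so we may take them to be constant as well.

We show by induction that $\zeta_t$ is the label of $\bar v_t$ for $t<L$. Suppose that this holds on all levels before $t$. Every tower above $x_A$ then has the components $\bar v_0,\dots,\bar v_{t-1}$, so these levels contribute equally to the costs of $x_A$ and $\bar x$. By (16), any two towers above $x_A$ differ by $O(1/A)$ in their component $v_t$. The later levels contribute finite costs, which are $O(A^{-t-1})$.

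Multiply the cost comparison by $A^t$ and pass to the limit. By lower semicontinuity, the limit of $v_t$ has total planar cost at most that of $\bar v_t$, for the limiting weights. Rigidity forces it to equal $\bar v_t$. Hence $\zeta_t$ is the label of $\bar v_t$, which completes the induction.

Thus $x_A$ has a single tower above it, which can differ from that of $\bar x$ only in $v_L$. Rigidity on level $L$ gives $x_A=\bar x$, a contradiction. ∎

### B. A Cost That Records the Sample

*Proof of Theorem 3, cases 1 and 2:* For each $b\ge1$, there are positive integers $a_1,\dots,a_b$ and $S\le128^b$ with two properties:

- every sum of fewer than $b$ of the $a_i$, with repetitions allowed, is less than $S$;
- every integer less than $S$ has at most one representation as a nonnegative integer combination of the $a_i$.

For $b=1$, take $a_1=S=1$. For $b\ge2$, put $U:=64^b$ and $S:=2bU$, and draw the $a_i$ independently and uniformly from $\{U+1,\dots,2U\}$. The first property is immediate. A representation of an integer less than $S$ has fewer than $2b$ terms, so there are at most $\binom{3b}b\le8^b$ coefficient vectors to consider. Two distinct vectors give the same sum with probability at most $1/U$. By a union bound, some choice has the second property.

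If $\eta>0$, take $b:=\max\{1,\lfloor\log_{128}(1/(3\eta))\rfloor\}$. Then $\eta S\le1/3$ and $b\ge\frac1{11}\ln(1/\eta)$. If $\eta=0$, take $b$ as large as desired.

Say that a vertex $s<S$ *excludes* $i$ if it has a representation that does not use $a_i$. Let $\Pi_i$ be the convex hull of the vertices that do not exclude $i$, including $S$. On points $(\xi_1,\xi_2)\in\Pi$, take the fixed cost $\xi_2$. Let type $i$ equal $-2a_i\xi_1$ on $\Pi_i$ and $+\infty$ elsewhere.

For a list of types, let $\bar s$ be the sum of their numbers $a_i$, and let $\tau$ be the weighted sum. Ignoring the constraints, the cost of vertex $s$ is $s^2-2\tau s$. If $\bar s<S$, then $|\tau-\bar s|\le1/3$. Otherwise $\tau\ge S-1/3$. The unique minimizer is therefore the vertex $\min\{\bar s,S\}$. It excludes no type in the list, so it satisfies the constraints, and the model is rigid. If the list has $l<b$ entries, the solution violates all the types not listed, of which there are at least $b-l$.

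Apply Lemma 4. Give each of the $Bb$ pairs probability $4\epsilon/(Bb)$, and give the remaining probability to the null scenario. Suppose that $N\le Bb/(16\epsilon)$. By Markov's inequality, with probability at least $1/2$, at most $Bb/2$ of the scenarios are non-null. In that event at least $Bb/2$ pairs are violated, so $V(x^*)\ge2\epsilon$. ∎

### C. Recourse That Leaves Gaps

*Proof of Theorem 3, case 3:* Put $g:=\lfloor1/(8\epsilon)\rfloor\ge5$ and $S:=g(R-1)$. Split $\{0,\dots,S-1\}$ into $g$ groups of $R-1$ values. The fixed cost is again $\xi_2$. A type consists of a group and a subset $I$ of that group. It has no cost, and it requires

$$|\xi_1-s|\ge1\quad\text{for all }s\in I.$$

Its feasible set is a union of at most $R$ polytopes. The unique planar solution is the smallest vertex that belongs to none of the drawn subsets. Such a vertex exists, because $S$ is never forbidden. The model is therefore rigid.

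Apply Lemma 4. Draw each (block, group) with probability $p:=8\epsilon/B$, and then a uniformly random subset of the group. The remaining probability goes to the null scenario. A block whose solution is less than $S$ contributes $p/2$ to $V(x^*)$.

Suppose that $N\le B\log_2S/(128\epsilon)$. In a fixed block, let $N_1,\dots,N_g$ count the draws of the groups, and let $\bar N$ be their average. By Markov's inequality, $\bar N\le8Np\le\frac12\log_2S$ with probability at least $7/8$. Given counts with this property, Jensen's inequality bounds the probability that all values less than $S$ are forbidden by

$$\prod_{i=1}^g(1-2^{-N_i})^{R-1}\le\exp(-S\,2^{-\bar N})\le e^{-\sqrt S}<\tfrac18.$$

Each block thus has solution $S$ with probability at most $1/4$. With probability at least $1/2$, at least half of the blocks have a smaller solution, and then $V(x^*)\ge Bp/4=2\epsilon$. Finally, $S\ge\max\{5,R/(32\epsilon)\}$ gives $\ln S\ge\frac14\ln(R/\epsilon)$. ∎

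*Corollary 3:* Let $N^*$ be the least positive integer such that $\Pr\{V(x^*)>\epsilon\}\le\beta$ for all $N\ge N^*$ and all programs satisfying Assumption 1 with parameters $n,d,R,\eta$. Let $n+d\ge2$, $0<\epsilon\le1/40$ and $0<\beta<1/2$. Then (1) holds for $0<\eta\le1/3$, and $N^*=\infty$ for $\eta=0$.

*Proof:* Corollary 1 gives the upper bounds. An example with one action is also an example with $R$ identical actions, so cases 1 and 2 of Theorem 3 apply to every $R$.

For the term in $\beta$, minimize one coordinate $x_1\in[0,1]$, fix the others to zero, and draw the constraint $x_1\ge1$ with probability $2\epsilon$. Then $\Pr\{V(x^*)>\epsilon\}=(1-2\epsilon)^N\ge e^{-4\epsilon N}$, so $N^*\ge\ln(1/\beta)/(4\epsilon)$. The largest of the applicable lower bounds is at least one third of their sum. ∎

*Remark 2:* The range of the $d$ integer variables does not appear in (1). In contrast, the range of even one integer recourse variable matters. Minimize $x\in[0,2^b-1]$, draw $j$ uniformly from $\{0,\dots,b-1\}$, and require an integer $t$ with

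$$2^j\le x-2^{j+1}t\le2^{j+1}-1.$$

The solution is the integer whose binary digits equal one exactly in the drawn positions. Its violation probability is at least $1-N/b$, and $b$ is arbitrary.

## V. CONCLUSIONS

We determined, up to absolute constants and in the parameter range of Corollary 3, how many scenarios protect a randomly weighted two-stage mixed-integer convex program against infeasibility. Integer decisions taken before the scenario is revealed multiply the dimension term by $d+1$, regardless of their range. Integer decisions taken afterwards contribute the logarithm $\ln(R/\epsilon)$. A cost estimated from the same scenarios contributes $\ln(1/\eta)$, and with equal weights there is no uniform guarantee.

The constants in our proofs are large, so the results give the order of the sample size and are not yet design formulas. The weights are real numbers, the frozen programs are assumed to be solved exactly, and we make no claim about the effort needed to solve them. Practical constants and an extension to more than two stages remain open.
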